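# Linear Thompson Sampling without a Fixed Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abeille and Lazaric (2017) proved that linear Thompson sampling (TS) has regret $\widetilde O(d^{3/2}\sqrt T)$ when all rewards come from one fixed parameter. We lower the dimension factor and remove the assumption that the parameter is fixed. For every compact arm set and every bounded sequence of parameters chosen in advance, a variant of TS has expected regret $O(d\sqrt{T\log T})$ against the best arm in hindsight. It solves one linear optimization problem per round, with $O(d^2)$ memory and $O(d^2)$ amortized operations per round. The bound matches the best one known for any algorithm in this setting and is within $\sqrt{\log T}$ of the lower bound for a fixed parameter. To our knowledge, $\sqrt T$ regret on general arm sets with one linear optimization per round was previously known only for a fixed parameter. The proof uses exchangeability to show that least squares is exactly unbiased for a sum of changing parameters.

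## 1. Introduction

In a linear bandit, a learner repeatedly picks an arm from a set $\mathcal X\subset\mathbb R^d$ and observes a noisy linear function of it. The set is often too large to enumerate, and the learner can access it only through an *oracle* that maximizes a linear function over $\mathcal X$.

TS suits this model. It adds a random perturbation to a regularized least-squares (RLS) estimate, passes the result to the oracle, and plays the answer. Theorem 1 of Abeille and Lazaric (2017) bounds its regret by $\widetilde O(d^{3/2}\sqrt T)$ with high probability. That bound exceeds the minimax rate by $\sqrt d$, and its proof needs a single true parameter around which the estimates concentrate. Its authors also point out that TS resembles follow-the-perturbed-leader, a method for rewards that change arbitrarily. We show that the cost of TS is enough to attain a near-minimax rate in that more general setting.

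**Related literature.** For a fixed parameter, the rate $d^{3/2}\sqrt T$ goes back to Agrawal and Goyal (2013). Abeille, Janz and Pike-Burke (2025) removed the extra $\sqrt d$ on smooth, strongly convex arm sets. Gopalan (2026) obtained expected regret $O(d\sqrt T)$ on general arm sets with one oracle call per round, by freezing the sampling mean over stages of doubling length.

For changing parameters, the best known upper bound is $O(d\sqrt{T\log T})$ (Bubeck, Cesa-Bianchi and Kakade, 2012). Polynomial-time algorithms with $\sqrt T$ regret can be built from log-concave sampling (Hazan and Karnin, 2016; Ito et al., 2019). Perturbed-leader methods (Kalai and Vempala, 2005) are much cheaper, but their bandit versions long had regret of order $T^{2/3}$ (Awerbuch and Kleinberg, 2004; Dani and Hayes, 2006). The closest work is Wei (2026), who uses a Gaussian perturbation whose covariance grows with the past reward estimates. That algorithm has regret $\widetilde O(d^{5/4}\sqrt T)$, or $\widetilde O(d\sqrt T)$ if an optimal design is supplied in addition to the oracle. In every round it runs a resampling loop of oracle calls to estimate an inverse covariance matrix.

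| | Parameter | Regret | Oracle calls per round |
|---|---|---|---|
| Abeille and Lazaric (2017) | fixed | $\widetilde O(d^{3/2}\sqrt T)$ | 1 |
| Gopalan (2026) | fixed | $O(d\sqrt T)$ | 1 |
| Dani and Hayes (2006) | changing | $\widetilde O(dT^{2/3})$ | 1, after preprocessing |
| Hazan and Karnin (2016) | changing | $\widetilde O(d\sqrt T)$ | polynomially many |
| Wei (2026) | changing | $\widetilde O(d^{5/4}\sqrt T)$ | a resampling loop |
| **Theorem 1** | **changing** | $O(d\sqrt{T\log T})$ | **1, including preprocessing** |

**Contributions.** **1)** We prove the last row of the table. We take the growing Gaussian perturbation and its log-determinant accounting from Wei (2026), the frozen sampling mean from Gopalan (2026), and the smoothed potential from Abernethy et al. (2014). **2)** We show that resampling is unnecessary. The regression uses only arms drawn from a frozen distribution, which makes it exactly unbiased. The other rounds extrapolate, which cancels the first-order cost of freezing. **3)** We show that an optimal design is unnecessary. It suffices to have a design of small Gaussian width that is repaired whenever the oracle returns a poorly covered arm. **4)** For a fixed parameter, we derive a high-probability bound $O(d\sqrt T\log(T/\delta))$, in the form of the theorem of Abeille and Lazaric.

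## 2. Preliminaries

**The setting.** A sequence $\theta_1^\star,\dots,\theta_T^\star\in\mathbb R^d$ is fixed before play and is unknown to the learner. At round $t$ the learner plays $x_t\in\mathcal X$ and observes $r_t=x_t^\top\theta_t^\star+\xi_t$. The oracle evaluates a fixed measurable selection $x^\star(\theta)\in\arg\max_{x\in\mathcal X}x^\top\theta$. With $J(\theta)=\max_{x\in\mathcal X}x^\top\theta$, the regret is
$$R(T)=J\Big(\sum_{t=1}^T\theta_t^\star\Big)-\sum_{t=1}^Tx_t^\top\theta_t^\star .$$
For a constant sequence this is the regret studied by Abeille and Lazaric.

**Notations.** We write $\|x\|_M^2=x^\top Mx$, and $\preceq$ is the semidefinite order. The vector $\eta$ is standard Gaussian in $\mathbb R^d$, and $\mathbb E_\eta,\mathbb P_\eta$ integrate over $\eta$ only. The letter $C$ denotes an absolute constant that may change from line to line.

**Assumption 1 (Arm set).** $\mathcal X$ is compact and spans $\mathbb R^d$.

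**Assumption 2 (Bandit parameters).** $|x^\top\theta_t^\star|\le S$ for all $x\in\mathcal X$ and all $t$, with $S$ known.

**Assumption 3 (Noise).** Given the past and the learner's random draws up to and including round $t$, the noise $\xi_t$ is centered and $\sigma$-subgaussian, with $\sigma$ known.

Spanning is a convention, since one can work in the span of $\mathcal X$. Assumption 2 holds when $\|x\|\le1$ and $\|\theta_t^\star\|\le S$. The learner's later draws are generated from fresh independent randomness, so Assumption 3 remains true if we also condition on them.

**Technical tools.** The first tool follows from the variance formula of Hoeffding (1951), which holds with equality once the array is centered by rows and columns.

**Proposition 1.** *If $\pi$ is a uniform permutation of $\{1,\dots,m\}$ with $m\ge2$, then for every real array $(c_{ij})$,*
$$\operatorname{Var}\Big(\sum_ic_{i,\pi(i)}\Big)\le\frac1{m-1}\sum_{i,j}c_{ij}^2 .$$

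The second is proved in Appendix A.

**Proposition 2.** *Let $f:\mathbb R^d\to\mathbb R$ be bounded and measurable, and let $\bar f(a)=\mathbb Ef(\eta+a)$.*

1. *Everywhere, $\|\nabla\bar f\|\le\|f\|_\infty$ and $\|\nabla^2\bar f\|_{\rm op}\le2\|f\|_\infty$.*
2. *For every $c>0$ there is $C_c$ such that, whenever $\ell\ge1$ and $\|a\|,\|a'\|\le c/\sqrt\ell$,*
$$|\bar f(a')-\bar f(a)|\le C_c\|a'-a\|\min\Big\{\sqrt{\mathbb Ef(\eta)^2},\ \sqrt\ell\,\big(\mathbb E|f(\eta)|+e^{-2\ell}\|f\|_\infty\big)\Big\}.$$

## 3. Block Thompson Sampling

The algorithm divides all rewards by $S+\sigma$, so from now on $S,\sigma\le1$. For $T\geq2$, set
$$\ell=\log T,\qquad n=\big\lfloor\sqrt{T/\ell}\big\rfloor,\qquad b=\min\big\{n,\lceil\sqrt{dn\ell}\rceil\big\},\qquad\gamma=\frac{8d}n,\qquad\alpha=dn^2\ell^2 .$$
If $n<16d$, the algorithm plays any fixed arm, and its regret is at most $2T\le32d\sqrt{T\ell}$. We therefore assume $n\ge16d$. Then
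$$\gamma\le\tfrac12,\qquad d\le b\le n,\qquad b^2\le4dn\ell,\qquad\log(4d)\le\ell,\qquad n\ell\le\sqrt{T\ell},\qquad T/n\le2\sqrt{T\ell}.\tag{1}$$

**The pool.** The algorithm keeps a list of $4d$ arms, with repetitions allowed, called the *pool*. Let $W$ be the sum of $xx^\top$ over the pool.

The pool is initialized by the construction of Betke and Henk (1993). For $i=1,\dots,d$, pick $w_i\ne0$ orthogonal to $v_1,\dots,v_{i-1}$. Let $v_i$ be whichever of $x^\star(w_i)$ and $x^\star(-w_i)$ gives the larger $|w_i^\top v_i|$. The initial pool holds four copies of each $v_i$.

A vector $x$ that is *offered* to the pool is refused if $\|x\|_{W^{-1}}\le1$. Otherwise it is appended, and a member $x'$ of the enlarged list with smallest $\|x'\|_{(W+xx^\top)^{-1}}$ is removed. We call this an *exchange*. Such steps are classical in experimental design (Fedorov, 1972; Bhaskara, Mahabadi and Vakilian, 2023).

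> **Algorithm 1: Block TS**
>
> *Warm-up.* Make one oracle call per round and play its answer.
>
> 1. Initialize the pool.
> 2. Offer $x^\star(W^{-1/2}\eta)$, with fresh $\eta$ each time, until $\lceil16\ell\rceil$ consecutive offers are refused.
> 3. Save a copy of the pool, with matrix $W_1$. Set $\widehat\Theta_1=0$ and $A_1=\alpha W_1^{-1}$.
>
> *Block $k=1,2,\dots$* Let $W_k$ be the matrix of the pool at the start of the block. Let $e_1,\dots,e_{8d}$ list the arms of this pool and of the saved one. Set $U=W_1+W_k$, $V_0=0$ and $Y_0=\widehat u_0=0$. For $\tau=1,\dots,b$:
>
> 4. Draw $\eta_\tau\sim\mathcal N(0,I)$, a fair coin $c_\tau\in\{0,1\}$, and a uniform ticket $\pi(\tau)\in\{1,\dots,n\}$. Tickets are drawn without replacement within the block.
> 5. With $\tau'=d\lfloor(\tau-1)/d\rfloor$, call the oracle:
> $$\widetilde x_\tau=x^\star\big(\widehat\Theta_k+2c_\tau\widehat u_{\tau'}+A_k^{1/2}\eta_\tau\big).$$
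> 6. Set $z_\tau=(1-c_\tau)\widetilde x_\tau$ and offer $z_\tau$ to the pool.
> 7. If $\pi(\tau)\le8d$, the round is *forced*: play $x_\tau=e_{\pi(\tau)}$ and set $g_\tau=x_\tau$. Otherwise play $x_\tau=\widetilde x_\tau$ and set $g_\tau=z_\tau/(1-\gamma)$.
> 8. Observe $r_\tau$ and set
> $$V_\tau=V_{\tau-1}+U/n+z_\tau z_\tau^\top,\qquad Y_\tau=Y_{\tau-1}+g_\tau r_\tau,\qquad\widehat u_\tau=\tau V_\tau^{-1}Y_\tau .$$
>
> At the end of the block, set $\widehat\Theta_{k+1}=\widehat\Theta_k+\widehat u_b$ and $A_{k+1}=A_k+b^2V_b^{-1}$.

Each block supplies an RLS-type estimate $V_b^{-1}Y_b$, to which TS would attach the covariance $V_b^{-1}$. Block TS multiplies these Gaussians by $b$ and adds them, so it samples the *cumulative* parameter.

The vector $\widehat u_\tau$ is needed only when $d$ divides $\tau$ or $\tau=b$, and Cholesky factors can replace the square roots. Operations of cost $O(d^3)$ therefore occur $O(T/d)$ times, and once more per exchange. Lemma 1 shows that there are at most $3d\ell\le T/d$ exchanges. The total cost is $O(d^2T)$. Only the used tickets among the first $8d$ must be remembered, so the memory is $O(d^2)$.

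## 4. Sketch of the proof

This section is informal and ignores logarithms, so that $n\approx\sqrt T$ and $b\approx\sqrt d\,T^{1/4}$.

We follow the potential $\mathbb E_\eta J(\widehat\Theta_k+A_k^{1/2}\eta)$. The estimates are unbiased, so its final expectation is at least the reward of the best arm. Within a block, the potential grows because the true cumulative parameter moves and because the estimate is noisy. The first effect, minus the reward collected, is $R^{\rm TS}$. The second is $R^{\rm RLS}$.

**Unbiasedness.** The vectors $z_\tau$ are i.i.d. within a block. Given their unordered values, each is equally likely to have met each parameter. Least squares therefore estimates the average parameter exactly, although the covariance of the arms is unknown. The forced rounds supply, in expectation, the observations that correspond to the regularizer $U/n$.

**Bounding $R^{\rm TS}$.** The gradient of the potential is the mean arm. During a block the cumulative parameter moves by about $b/\sqrt T$ standard deviations of the perturbation. Playing only the frozen distribution would cost $b\sqrt T$ in total. Block TS plays it half the time and shifts by *twice* the estimated movement otherwise. The first-order error cancels, leaving $T(b/\sqrt T)^2=b^2$. This requires $b^2\lesssim d\sqrt T$.

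**Bounding $R^{\rm RLS}$.** Estimation noise matters in the directions of the arms that the oracle is likely to return. The data of a block cover all but a fraction $d/b$ of these arms. For the rest, forced exploration gives $\|x\|_{V_b^{-1}}\lesssim\sqrt{n/b}$. Their contribution is no larger than that of the covered arms when $b^2\gtrsim dn\approx d\sqrt T$, so one block length meets both requirements. Arms that the pool also fails to cover trigger exchanges, and there are few exchanges.

## 5. Formal Proof

**Theorem 1.** *Under Assumptions 1–3, for every $T\ge2$, Block TS makes at most one oracle call per round and satisfies*
$$\mathbb E\,R(T)\le C\,(S+\sigma)\,d\sqrt{T\log T},$$
*where $C$ is an absolute constant.*

We start with the warm-up. The next lemma is proved in Appendix B. Designs measured by Gaussian width were used earlier in stochastic bandits by Wagenmaker, Katz-Samuels and Jamieson (2021).

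**Lemma 1.** *There are at most $3d\ell$ exchanges in the whole run, and the warm-up lasts at most $Cd\ell^2$ rounds. With probability at least $1-1/T$,*
$$\max_{x\in\mathcal X}\|x\|_{W_1^{-1}}\le3\sqrt d,\qquad\mathbb E_\eta J(W_1^{-1/2}\eta)\le7\sqrt d .\tag{2}$$

Failure of (2) adds at most $2$ to the expected regret, so we condition on a warm-up that satisfies it. Fix a complete block $k$ and index its rounds by $\tau=1,\dots,b$. Let $\mathbb E_k,\mathbb P_k$ condition on the history before the block. Write $A=A_k$ and $V=V_b$, and define
$$u_\tau=\sum_{s\le\tau}\theta_s^\star,\qquad a_\tau=A^{-1/2}u_\tau,\qquad\widehat a_\tau=A^{-1/2}\widehat u_\tau,\qquad\kappa_k=b^2\operatorname{tr}(A^{-1}V^{-1}).$$
Let $\nu_k$ be the number of exchanges in the block. By construction,
$$\alpha A^{-1}\preceq W_1\preceq U\preceq\frac nbV .\tag{3}$$
Also $\|\theta_\tau^\star\|^2_{W_1}\le4d$ by Assumption 2. Together with (1), these give
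$$\|\theta_\tau^\star\|_{A^{-1}}\le\frac2{n\ell},\qquad\|a_\tau\|^2\le\frac{16d}{n\ell}\le\frac1\ell,\qquad\kappa_k\le\frac b{n\ell^2}\le1 .\tag{4}$$

Let $K\le T/b$ be the number of complete blocks. Since $\kappa_k\le1$,
$$\kappa_k\le2\log(1+\kappa_k)\le2\log\frac{\det A_{k+1}}{\det A_k}.$$
By (3), $A_{K+1}\preceq(\alpha+Kbn)W_1^{-1}\preceq TA_1$. Hence, on every sample path,
$$\sum_{k\le K}\kappa_k\le2d\ell,\qquad\sum_{k\le K}\nu_k\le3d\ell .\tag{5}$$

**Step 1 (Unbiased least squares).** Put $x(a)=x^\star(\widehat\Theta_k+A^{1/2}a)$. Then $z_\tau=(1-c_\tau)x(\eta_\tau)$. Under $\mathbb P_k$, these vectors are i.i.d. and independent of the tickets. Let $\mathcal G_\tau$ be generated by the history before the block and the unordered multiset $\{z_1,\dots,z_\tau\}$. The matrix $V_\tau$ is $\mathcal G_\tau$-measurable.

**Lemma 2.** *For $1\le\tau\le b$,*
$$\mathbb E[\widehat u_\tau\mid\mathcal G_\tau]=u_\tau,\qquad\operatorname{Cov}(\widehat u_\tau\mid\mathcal G_\tau)\preceq8\tau^2V_\tau^{-1}.$$

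*Proof.* Let $D(j,z)=e_je_j^\top$ for $j\le8d$, and $D(j,z)=zz^\top/(1-\gamma)$ for $8d<j\le n$. Then
$$Y_\tau=\sum_{s\le\tau}D(\pi(s),z_s)\theta_s^\star+\sum_{s\le\tau}g_s\xi_s,\qquad\frac1n\sum_{j\le n}D(j,z)=\frac Un+zz^\top .$$
The $g_s$ are determined by the history before the block and the learner's draws. Given these, the noise sum is centered. Averaging over the tickets leaves $\sum_s(U/n+z_sz_s^\top)\theta_s^\star$. Given $\mathcal G_\tau$, the order of the $z_s$ is uniform, so each matrix $U/n+z_sz_s^\top$ has mean $V_\tau/\tau$. Thus $\mathbb E[Y_\tau\mid\mathcal G_\tau]=V_\tau u_\tau/\tau$, which is the first claim.

Fix $w\in\mathbb R^d$ and let
$$Q_w=\sum_{s\le\tau}\Big(\frac{w^\top Uw}n+\frac{(w^\top z_s)^2}{1-\gamma}\Big)\le2\|w\|_{V_\tau}^2 .$$
Apply the law of total variance to $w^\top Y_\tau$ along the same three averages.

- The noise contributes at most $\mathbb E[\sum_s(w^\top g_s)^2\mid\mathcal G_\tau]=Q_w$.
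- For the tickets, apply Proposition 1 to $c_{sj}=w^\top D(j,z_s)\theta_s^\star$, with zero rows for $\tau<s\le n$. The contribution is at most $\frac n{n-1}Q_w\le2Q_w$.
- For the order, apply Proposition 1 to $c_{si}=(w^\top z_i)(z_i^\top\theta_s^\star)$. The contribution is at most $2\|w\|_{V_\tau}^2$, and is zero when $\tau=1$.

Hence $\operatorname{Cov}(Y_\tau\mid\mathcal G_\tau)\preceq8V_\tau$, which gives the second claim. ∎

**Step 2 (Regret and the smoothed value).** Define
$$\Psi_k=\mathbb E_\eta J(\widehat\Theta_k+A_k^{1/2}\eta),\qquad\psi(a)=\mathbb E_\eta J\big(\widehat\Theta_k+A^{1/2}(\eta+a)\big),\qquad\mu(a)=\mathbb E_\eta\,x(\eta+a).$$
Since $J(\theta')-J(\theta)\le x^\star(\theta')^\top(\theta'-\theta)$,
$$\psi(a')-\psi(a)\le\mu(a')^\top A^{1/2}(a'-a).\tag{6}$$
Set
$$R_k^{\rm TS}=\psi(a_b)-\psi(0)-\mathbb E_k\sum_{\tau\le b}x_\tau^\top\theta_\tau^\star,\qquad R_k^{\rm RLS}=\mathbb E_k\Psi_{k+1}-\psi(a_b).$$
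For every arm $x$ we have $\mathbb E\Psi_{K+1}\ge x^\top\mathbb E\widehat\Theta_{K+1}$. By Lemma 2, the right side is the total mean reward of $x$ over the complete blocks. Moreover $\psi(0)=\Psi_k$, and $\Psi_1\le7\sqrt{\alpha d}=7dn\ell$ by (2). Charging $2$ for each round of the warm-up and of the last incomplete block gives
$$\mathbb ER(T)\le Cd\ell^2+2b+7dn\ell+\mathbb E\sum_{k\le K}\big(R_k^{\rm TS}+R_k^{\rm RLS}\big).\tag{7}$$

To bound the sum we need four facts about the design matrices, proved in Appendix C. Define
$$\overline V=U+\sum_{\tau\le b}z_\tau z_\tau^\top,\qquad p=\mathbb P_\eta\big(\|x(\eta)\|_{V^{-1}}>1\big),\qquad q=\mathbb P_\eta\big(\|x(\eta)\|_{\overline V^{-1}}>1\big).$$

**Lemma 3.**

1. $\mathbb E_k\mathbb E_\eta\min\{1,\|x(\eta)\|_{V^{-1}}^2\}\le4d/b$.
2. $\mathbb E_kp^2\le48d^2/b^2$.
3. $b\,\mathbb E_kq\le2\,\mathbb E_k\nu_k$.
4. *If $\mathbb P_k(\nu_k=0)\ge1/2$, then $\tau^2\,\mathbb E_kV_\tau^{-1}\preceq8nb\,\mathbb E_kV^{-1}$ for $1\le\tau\le b$.*

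**Step 3 (Bounding $R^{\rm TS}$).** We show that
$$R_k^{\rm TS}\le C\Big(\frac{bd}n+n\,\mathbb E_k\kappa_k+b\,\mathbb E_k\nu_k\Big).\tag{8}$$
Let $\phi_\tau(a)=\mu(a)^\top\theta_\tau^\star$. By (6), $\psi(a_b)-\psi(0)\le\sum_\tau\phi_\tau(a_\tau)$, so $R_k^{\rm TS}\le2b$ always holds. This proves (8) when $\mathbb P_k(\nu_k=0)<1/2$, because then $\mathbb E_k\nu_k>1/2$.

Suppose now that $\mathbb P_k(\nu_k=0)\ge1/2$. Each round is forced with probability $\gamma$, and $(c_\tau,\eta_\tau)$ is independent of $\widehat a_{\tau'}$. Therefore
$$\mathbb E_k\,x_\tau^\top\theta_\tau^\star\ge\tfrac12\phi_\tau(0)+\tfrac12\mathbb E_k\phi_\tau(2\widehat a_{\tau'})-2\gamma .$$
By Proposition 2(1), $\phi_\tau$ is 1-Lipschitz and differs from its linearization at $0$ by at most $\|a\|^2$. Since $\mathbb E_k\widehat a_{\tau'}=a_{\tau'}$, the linear terms cancel in
$$\phi_\tau(a_{\tau'})-\tfrac12\phi_\tau(0)-\tfrac12\mathbb E_k\phi_\tau(2\widehat a_{\tau'})\le3\|a_{\tau'}\|^2+2\,\mathbb E_k\|\widehat a_{\tau'}-a_{\tau'}\|^2 .$$
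By (4), $\|a_{\tau'}\|^2\le16d/n$. Since $\tau-\tau'\le d$, (4) also gives $\phi_\tau(a_\tau)-\phi_\tau(a_{\tau'})\le2d/n$. The variance term vanishes if $\tau'=0$. Otherwise, Lemmas 2 and 3(4) give
$$\mathbb E_k\|\widehat a_{\tau'}-a_{\tau'}\|^2\le64nb\,\mathbb E_k\operatorname{tr}(A^{-1}V^{-1})=\frac{64n}b\,\mathbb E_k\kappa_k .$$
Summing over the $b$ rounds proves (8).

**Step 4 (Bounding $R^{\rm RLS}$).** We show that
$$R_k^{\rm RLS}\le C\Big(\sqrt{db\,\mathbb E_k\kappa_k}+\sqrt d\,\mathbb E_k\nu_k+\frac{dn}T\Big).\tag{9}$$
Let $\eta'$ be an independent standard Gaussian vector, and put
$$\varepsilon=\widehat u_b-u_b+bV^{-1/2}\eta',\qquad a'=a_b+A^{-1/2}\varepsilon .$$
The Gaussian term accounts for the growth of $A_k$, so $\mathbb E_k\Psi_{k+1}=\mathbb E_k\psi(a')$. By Lemma 2,
$$\mathbb E[\varepsilon\mid\mathcal G_b]=0,\qquad\mathbb E[\varepsilon\varepsilon^\top\mid\mathcal G_b]\preceq9b^2V^{-1},\qquad\mathbb E\big[\|a'-a_b\|^2\mid\mathcal G_b\big]\le9\kappa_k .\tag{10}$$
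From (6) and the first identity,
$$R_k^{\rm RLS}\le\mathbb E_k\big[(\mu(a')-\mu(a_b))^\top\varepsilon\big].\tag{11}$$
The next lemma is proved in Appendix D.

**Lemma 4.** *There is an absolute constant $c\ge1$ such that the event $E=\{\|a'\|\le c/\sqrt\ell\}$ satisfies $\mathbb P_k(E)\ge1-3T^{-2}$.*

Let $H=\max_{x\in\mathcal X}|x^\top\varepsilon|$. By (2), (3) and (10),
$$\mathbb E_kH^2\le9d\,\mathbb E_k\|\varepsilon\|_{W_1}^2\le81d^2bn\le81d^2n^2 .$$
By Cauchy–Schwarz, the complement of $E$ contributes at most $Cdn/T$ to (11).

On $E$, fix $\varepsilon$ and $V$ and write $x(\eta)^\top\varepsilon=f_1(\eta)+f_2(\eta)$, where $f_1$ is the restriction to $\{\|x(\eta)\|_{V^{-1}}\le1\}$. Apply the first bound of Proposition 2(2) to $f_1$ and the second to $f_2$. This is allowed by (4), and gives
$$(\mu(a')-\mu(a_b))^\top\varepsilon\le C\|a'-a_b\|\sqrt{\mathbb E_\eta f_1^2}+C\sqrt\ell\,\|a'-a_b\|\,\mathbb E_\eta|f_2|+\frac{CH}{T^2}.\tag{12}$$
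The terms on the right are nonnegative, so we may integrate them without restricting to $E$. The last one contributes at most $Cdn/T$.

By (10) and Lemma 3(1), $\mathbb E_k\mathbb E_\eta f_1^2\le36db$. By Cauchy–Schwarz, the first term of (12) contributes at most $C\sqrt{db\,\mathbb E_k\kappa_k}$.

For the second term, apply Cauchy–Schwarz conditionally on $\mathcal G_b$ and $\eta$. By (10), its expectation is at most
$$C\sqrt\ell\,b\;\mathbb E_k\Big[\sqrt{\kappa_k}\;\mathbb E_\eta\big[\|x(\eta)\|_{V^{-1}}\mathbb 1\{\|x(\eta)\|_{V^{-1}}>1\}\big]\Big].\tag{13}$$
Since $b\le n$, we have $V\succeq(b/n)\overline V$. An arm with $\|x\|_{\overline V^{-1}}\le1$ thus has $\|x\|_{V^{-1}}\le\sqrt{n/b}$, and does not contribute at all if $b=n$. Every arm has $\|x\|_{V^{-1}}\le3\sqrt{dn/b}$ by (2) and (3). The inner expectation in (13) is therefore at most
$$\sqrt{n/b}\;p\,\mathbb 1\{b<n\}+3\sqrt{dn/b}\;q .$$
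If $b<n$, then $b^2\ge dn\ell$. By Cauchy–Schwarz and Lemma 3(2), the part of (13) involving $p$ is at most
$$Cd\sqrt{\ell n/b}\,\sqrt{\mathbb E_k\kappa_k}\le C\sqrt{db\,\mathbb E_k\kappa_k}.$$
By the bound $\kappa_k\le b/(n\ell^2)$ and Lemma 3(3), the part involving $q$ is at most
$$C\sqrt{d/\ell}\;b\,\mathbb E_kq\le C\sqrt d\,\mathbb E_k\nu_k .$$
This proves (9).

**Final bound.** By Cauchy–Schwarz and (5),
$$\mathbb E\sum_{k\le K}\sqrt{db\,\mathbb E_k\kappa_k}\le\sqrt{dbK\cdot2d\ell}\le d\sqrt{2T\ell}.$$
Substituting (8) and (9) into (7) and using (5) again,
$$\mathbb ER(T)\le C\Big(d\ell^2+dn\ell+\frac{dT}n+db\ell+d\sqrt{T\ell}+d^{3/2}\ell\Big).$$
By (1) and $\ell^3\le CT$, each term is at most $Cd\sqrt{T\ell}$. Undoing the normalization of the rewards proves Theorem 1. ∎

## 6. Extensions

**High probability for a fixed parameter.** When the parameter is fixed, the regret of each round is nonnegative. A standard restart argument then turns Theorem 1 into a high-probability bound.

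**Theorem 2.** *Suppose Assumptions 1–3 hold with $\theta_t^\star=\theta^\star$ for all $t$. For every $T\ge2$ and $\delta\in(0,1)$, a restarted version of Block TS makes at most one oracle call per round and satisfies, with probability at least $1-\delta$,*
$$R(T)\le C\,(S+\sigma)\,d\sqrt T\log(T/\delta).$$

*Proof.* Normalize as before and write $J^\star=J(\theta^\star)$. Choose $C_0$ so that $\rho_m=C_0d\sqrt{m\log T}$ bounds the expected regret of Block TS for each horizon $m\le T$, where a run of horizon $1$ plays any arm. Put
$$L=\lceil\log_2(4T^2/\delta)\rceil,\qquad h_m=2\rho_m+\sqrt{2mL}.$$
Epoch $j=0,1,\dots$ consists of $L$ successive fresh runs with horizon $m=2^j$. Keep a value $v$, initially $-1$. Abort a run as soon as its total observed reward after $\tau$ rounds falls below $\tau v-h_m$. If a run finishes without being aborted and has total reward $y$, replace $v$ by $\max\{v,(y-h_m)/m\}$.

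With probability at least $1-\delta/2$, the noise summed over every interval of rounds has absolute value at most $\sqrt{2\tau L}$, where $\tau$ is the length of the interval. On this event $v\le J^\star$ always holds, and an aborted run has regret greater than $2\rho_m$.

By Markov's inequality, each run has regret greater than $2\rho_m$ with conditional probability at most $1/2$. Stopping a run early can only lower its regret. So with probability at least $1-T2^{-L}\ge1-\delta/2$, every complete epoch contains a run with regret at most $2\rho_m$. On both events, that run is not aborted and leaves $v\ge J^\star-2h_m/m$.

A run of the next epoch passes the abort test in every round before its last. Its regret is therefore at most $2m(J^\star-v)+2h_{2m}+2\le6h_{2m}+2$. Epoch $0$ costs at most $2L$, and epoch $j\ge1$ is reached only if $L2^{j-1}\le T$. Since $h_m\le Cd\sqrt{mL}$, summing the geometric series gives $R(T)\le CdL\sqrt T$. ∎

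**Corrupted rewards.** Suppose that $\sum_t\max_{x\in\mathcal X}|x^\top(\theta_t^\star-\theta^\star)|\le B$ for some $\theta^\star$. The regret measured with $\theta^\star$ differs from $R(T)$ by at most $2B$. Block TS thus has expected regret $C(S+\sigma)d\sqrt{T\log T}+2B$ with respect to $\theta^\star$, without knowing $B$.

**Unknown horizon.** The function $J$ is subadditive, so the regret over consecutive intervals is at most the sum of their regrets. Restarting with doubled horizons preserves Theorem 1 up to a constant.

## 7. Discussion

One linear optimization per round suffices for near-minimax regret on every compact arm set, even when the parameter changes in every round. The proof uses neither optimism nor a confidence set for a true parameter.

**Scope.** Theorem 1 concerns a modified sampler, and gives no new bound for the unmodified algorithm of Abeille and Lazaric. If the parameter is known to be fixed, the expected regret bound of Gopalan (2026) is smaller than ours by $\sqrt{\log T}$.

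**Open questions.** The exchangeability argument needs the parameters to be independent of the learner's draws, whereas the pseudo-regret bounds of Wei (2026) allow them to depend on past play. We do not know whether one call per round suffices in that case. For changing parameters our bound holds in expectation, and we do not know a high-probability version at the same cost.

## Appendix A. Properties of Gaussian smoothing (proof of Proposition 2)

For a unit vector $w$, differentiating the Gaussian density gives
$$w^\top\nabla\bar f(a)=\mathbb E[f(\eta+a)\,w^\top\eta],\qquad w^\top\nabla^2\bar f(a)w=\mathbb E\big[f(\eta+a)\big((w^\top\eta)^2-1\big)\big].$$
This proves part 1. A change of measure rewrites the first identity as $w^\top\nabla\bar f(a)=\mathbb E[f(\eta)Z]$, where
$$Z=e^{a^\top\eta-\|a\|^2/2}\,w^\top(\eta-a).$$
Let $\|a\|\le c/\sqrt\ell$ and $2\le m\le2\ell$. By Cauchy–Schwarz,
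$$(\mathbb E|Z|^m)^{1/m}\le e^{m\|a\|^2}\big(\sqrt{2m}+\|a\|\big)\le c'\sqrt m,\qquad c'=e^{2c^2}(\sqrt2+c).$$
Taking $m=2$ gives $|\mathbb E[fZ]|\le c'\sqrt{2\,\mathbb Ef^2}$. Taking $m=2\ell$ and $t=ec'\sqrt m$ gives
$$\mathbb E\big[|Z|\mathbb 1\{|Z|>t\}\big]\le t^{1-m}\,\mathbb E|Z|^m\le te^{-2\ell},$$
so $|\mathbb E[fZ]|\le t\,(\mathbb E|f|+e^{-2\ell}\|f\|_\infty)$. Integrating these gradient bounds along the segment from $a$ to $a'$ proves part 2. ∎

## Appendix B. Properties of the pool (proof of Lemma 1)

**Number of exchanges.** Since $\mathcal X$ spans $\mathbb R^d$, the matrix $(w_i^\top v_j)_{ij}$ is triangular with nonzero diagonal. For any arms $y_1,\dots,y_d$, the entries in row $i$ of $(w_i^\top y_j)_{ij}$ are at most $|w_i^\top v_i|$ in absolute value. Hadamard's inequality gives
$$\det(y_1,\dots,y_d)^2\le d^d\det(v_1,\dots,v_d)^2 .$$
By the Cauchy–Binet formula, every pool has $\det W\le\binom{4d}dd^d\det(v_1,\dots,v_d)^2$. The initial pool has $\det W=4^d\det(v_1,\dots,v_d)^2$. So $\det W$ can grow by a factor of at most $(4d)^d$.

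In an exchange, appending $x$ at least doubles the determinant. The $4d+1$ values $\|x'\|^2_{(W+xx^\top)^{-1}}$ sum to $d$, so the smallest is at most $1/4$. The removal therefore multiplies the determinant by at least $3/4$. Each exchange gains a factor $3/2$, so there are at most $d\log(4d)/\log(3/2)\le3d\ell$ of them. The warm-up lasts at most $2d+(3d\ell+1)\lceil16\ell\rceil$ rounds.

**Width.** Call a pool *bad* if a warm-up offer is accepted with probability greater than $1/8$. On reaching a bad pool, the warm-up stops there with probability at most $(7/8)^{16\ell}\le T^{-2}$. Hence the final pool is bad with probability at most $(3d\ell+1)T^{-2}\le1/T$.

Suppose it is not bad, and let $F(\eta)=\max_{x\in\mathcal X}|x^\top W_1^{-1/2}\eta|$. With probability at least $3/4$, both arms $x^\star(\pm W_1^{-1/2}\eta)$ have $W_1^{-1}$-norm at most $1$, and then $F(\eta)\le\|\eta\|$. Also $\mathbb P(\|\eta\|^2>4d)\le1/4$. Thus
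$$\mathbb P\big(F(\eta)\le2\sqrt d\big)\ge1/2 .$$
The median absolute value of a standard Gaussian exceeds $2/3$. Applying this to $x^\top W_1^{-1/2}\eta$ gives $\|x\|_{W_1^{-1}}\le3\sqrt d$ for every arm $x$.

Consequently $F$ is $3\sqrt d$-Lipschitz, and the Gaussian Poincaré inequality gives $\operatorname{Var}F\le9d$. Chebyshev's inequality then yields $\mathbb EF\le2\sqrt d+\sqrt{18d}\le7\sqrt d$. Since $J(W_1^{-1/2}\eta)\le F(\eta)$, this proves (2). ∎

## Appendix C. Properties of the design matrices (proof of Lemma 3)

Let $z,z'$ be further independent copies of $z_1$ under $\mathbb P_k$. Their law is an equal mixture of $0$ and $x(\eta)$. In a finite list of vectors $(y_j)$, call $y_i^\top\big(\frac bnU+\sum_jy_jy_j^\top\big)^{-1}y_i$ the *leverage* of $y_i$. The leverages in any list sum to at most $d$.

**Part 1.** This is the usual leave-one-out argument (Forster and Warmuth, 2002). The leverage of $z$ in $(z_1,\dots,z_b,z)$ is
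$$\frac{\|z\|^2_{V^{-1}}}{1+\|z\|^2_{V^{-1}}}\ge\frac12\min\{1,\|z\|^2_{V^{-1}}\}.$$
By exchangeability its mean is at most $d/(b+1)$. Passing from $z$ to $x(\eta)$ costs a factor $2$.

**Part 2.** Consider the event $\|z\|_{V^{-1}}\ge\|z'\|_{V^{-1}}>1$. On it,
$$V+zz^\top+z'z'^\top\preceq\big(1+2\|z\|^2_{V^{-1}}\big)V,$$
so $z$ has leverage at least $1/3$ in $(z_1,\dots,z_b,z,z')$. After $z$ is deleted, $z'$ has leverage at least $1/2$. In any list, at most $3d\cdot2d$ ordered pairs have these two properties. By exchangeability the event has probability at most $6d^2/b^2$. By symmetry between $z$ and $z'$,
$$\mathbb E_kp^2=4\,\mathbb P_k\big(\|z\|_{V^{-1}}>1,\ \|z'\|_{V^{-1}}>1\big)\le48d^2/b^2 .$$

**Part 3.** Let $W$ be the matrix of the pool just before round $\tau$. Only vectors $z_s$ enter the pool during the block, so $W\preceq\overline V$ on every path. The conditional probability of an exchange at round $\tau$ is $\frac12\mathbb P_\eta(\|x(\eta)\|_{W^{-1}}>1)\ge q/2$. Take expectations and sum over $\tau$.

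**Part 4.** Define
$$z^\circ=z\,\mathbb 1\{\|z\|_{W_k^{-1}}\le1\},\qquad M=\mathbb E_k[z^\circ z^{\circ\top}],\qquad Q=U/n+M,\qquad\lambda=\frac\tau{\tau+n}.$$
For any fixed matrix $B\succeq(\tau/n)U$ we have $\|z^\circ\|^2_{B^{-1}}\le n/\tau$. The Sherman–Morrison formula and convexity of the matrix inverse give
$$\mathbb E_k(B+zz^\top)^{-1}\preceq\mathbb E_k(B+z^\circ z^{\circ\top})^{-1}\preceq B^{-1}-\lambda B^{-1}MB^{-1}\preceq(B+\lambda M)^{-1}.$$
Apply this to $z_1,\dots,z_\tau$ one at a time, conditioning on the others. Then
$$\tau^2\,\mathbb E_kV_\tau^{-1}\preceq\tau^2\Big(\frac\tau nU+\tau\lambda M\Big)^{-1}\preceq(\tau+n)Q^{-1}\preceq2nQ^{-1}.$$
On the event $\{\nu_k=0\}$, every $z_s$ has $W_k^{-1}$-norm at most $1$, so $\mathbb E_k[V\mathbb 1\{\nu_k=0\}]\preceq bQ$. This event has probability at least $1/2$. Jensen's inequality, applied conditionally on it, gives
$$\mathbb E_kV^{-1}\succeq\tfrac12\big(\mathbb E_k[V\mid\nu_k=0]\big)^{-1}\succeq\frac1{4b}Q^{-1}.$$
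The last two displays prove the claim. ∎

## Appendix D. Size of a block update (proof of Lemma 4)

Since $S,\sigma\le1$, each reward satisfies $\mathbb E\,e^{r_\tau^2/8}\le e^{1/4}\,\mathbb E\,e^{\xi_\tau^2/4}\le e^{1/4}\sqrt2<2$, conditionally on the past and the current draws. Each coordinate of $\eta'$ satisfies the same bound. A block has at most $8d$ forced rounds. By Markov's inequality for the corresponding exponential supermartingales, with probability at least $1-3T^{-2}$,
$$\sum_{\tau\le b}r_\tau^2\le8(b+2\ell),\qquad\sum_{\tau\text{ forced}}r_\tau^2\le8(8d+2\ell),\qquad\|\eta'\|^2\le8(d+2\ell).$$

If $B\succeq\sum_iy_iy_i^\top$, then $\|\sum_is_iy_i\|^2_{B^{-1}}\le\sum_is_i^2$ for all scalars $s_i$. Apply this with $B=V$ to the unforced rounds. Apply it with $B=U$ to the forced rounds, which is valid because no ticket is used twice. Since $V^{-1}\preceq(n/b)U^{-1}$, on the event above
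$$\|Y_b\|_{V^{-1}}^2\le C\Big(b+\ell+\frac nb(d+\ell)\Big).$$
Finally, $a'=bA^{-1/2}(V^{-1}Y_b+V^{-1/2}\eta')$. By (3) and $b\le n$,
$$\|a'\|^2\le\frac{2bn}\alpha\big(\|Y_b\|^2_{V^{-1}}+\|\eta'\|^2\big)\le C\,\frac{b^2n+n^2(d+\ell)}{dn^2\ell^2}\le\frac C\ell,$$
where the last step uses $b^2\le4dn\ell$. ∎
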